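# A Primal–Dual Method for Wasserstein Barycenters in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized primal–dual method that finds an $\varepsilon$-approximate Wasserstein barycenter of $m$ measures on $n$ points, for arbitrary costs in $[0,1]$, in $\widetilde O(mn^2+mn/\varepsilon)$ arithmetic operations. The best earlier bound that is linear in $mn^2$ is $\widetilde O(mn^2/\varepsilon)$. Thus every accuracy down to $1/n$ costs, up to logarithmic factors, as much as reading the $m$ cost matrices once. The guarantee is for the duality gap and holds with high probability. Over a network with condition number $\chi$, the method takes $\widetilde O(\sqrt\chi/\varepsilon)$ communication steps. The analysis bounds the total length of the dual trajectory, which shows that an average cost entry is visited only polylogarithmically often.

## I. Introduction

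Dual methods are attractive in distributed optimization when the conjugate of a local objective is easier to handle than the objective itself. The standard example is the Wasserstein barycenter [2], [3], [4]. Each agent holds a probability measure, and the network looks for the measure with the smallest average transportation cost to all of them.

On a fixed support, the problem is

$$
f^*=\min_{p\in\Delta_n} f(p),\qquad f(p)=\frac1m\sum_{i=1}^m \mathcal W_i(p),\qquad \mathcal W_i(p)=\min_{\substack{\pi\ge0\\ \pi\mathbf 1=p,\ \pi^T\mathbf 1=q_i}}\langle C_i,\pi\rangle . \tag{1}
$$

Agent $i$ knows $q_i\in\Delta_n$ and $C_i\in[0,1]^{n\times n}$. The cost matrices need not be equal or come from a metric.

One exact dual gradient costs an agent $n^2$ operations. Dvinskikh, Gorbunov, Gasnikov, Dvurechensky and Uribe [1] replace it by a stochastic dual oracle that reads one column of the cost matrix. The cheaper oracle requires large batches. In the normalization (1), with entropic regularization of order $\varepsilon/\ln n$, their bounds are $\widetilde O(\chi n^2/\varepsilon^2)$ operations per agent and $\widetilde O(\sqrt{n\chi}/\varepsilon)$ communication steps. This leaves open whether randomizing the dual oracle can reduce the total work.

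In this paper we show that it can remove the accuracy from the leading term. Our method has $\widetilde O(1/\varepsilon)$ iterations. Each costs $\widetilde O(mn)$ operations, plus updates to the oracle that cost $\widetilde O(mn^2)$ over the whole run. For $1/n\le\varepsilon\le1/(2m)$ the result is optimal up to logarithmic factors.

Earlier bounds for (1) are $\widetilde O(mn^2/\varepsilon^2)$ and $\widetilde O(mn^{5/2}/\varepsilon)$ [5], $\widetilde O(mn^{7/3}/\varepsilon^{4/3})$ [6], and $\widetilde O(mn^2/\varepsilon)$ [7]. To our knowledge the last is the best first-order bound, and we improve it by the factor $\min\{n,1/\varepsilon\}$, up to logarithms. A decentralized saddle-point method is given in [8], and Newton methods for a doubly regularized problem in [9]. A general interior-point method [10] needs $\widetilde O((mn)^{5/2})$ operations. A single transportation problem can be solved to high accuracy in $\widetilde O(n^2)$ operations [11], using its minimum-cost flow structure. The linear program (1) lacks this structure when $m,n\ge3$ [6].

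We borrow several ideas:

- Weighting a dual quadratic term by the primal iterate comes from area convexity [12], [13], [7]. We combine it with optimistic exponential weights [14].
- Using a crude cut approximator inside an accurate method goes back to [15].
- Charging $\ell_1$ movement to a barrier is the basis of the flow algorithm [16]. Its dual version [17], which uses trees, is the closest to our technique.
- Finding the entries that change by means of expanders is from [11].

The new ingredients are a sparse model of the dual constraints, which allows long steps, and a bound on the length of the trajectory that survives the coupling between agents.

**Notation:** $\Delta_n$ is the probability simplex. Products, squares and exponentials of vectors are entrywise. A bar denotes the average over agents: $\overline{x}=\frac1m\sum_i x_i$. We fix a constant $c\ge1$ and assume that $m\le n^c$, that $n^{-c}\le\varepsilon\le1$, and that $n$ exceeds a constant depending on $c$. The notation $\widetilde O$ hides powers of $\ln n$ and constants depending on $c$. A real arithmetic operation, a comparison, an exponential, a logarithm and a biased coin toss each count as one operation.

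## II. Dual Distributed Approach

The agents are the vertices of a connected undirected graph. We write $\chi$ for the ratio of the largest to the smallest positive eigenvalue of its Laplacian. They interact only by averaging one vector per iteration, so we postpone the network to Section II-B.

Let $V$ consist of the $n$ row indices and the $n$ column indices. We view an entry $e=(a,b)$ as an edge between row $a$ and column $b$. For $z=(u,v)\in\mathbb R^V$ define the slacks

$$
s_{i,e}(z)=[C_i]_{ab}-u_a+v_b ,
$$

and put $Z=[0,1]^V$. Linear programming duality gives

$$
\mathcal W_i(p)=\max\{\langle p,u\rangle-\langle q_i,v\rangle:\ z\in Z,\ s_i(z)\ge0\}. \tag{2}
$$

The restriction to $Z$ loses nothing. Given an optimal pair, replace $u_a$ by $\min_b([C_i]_{ab}+v_b)$, shift both vectors so that $\max_a u_a=1$, and replace $v_b$ by $\max_a(u_a-[C_i]_{ab})$.

For $\mathbf y=(y_1,\dots,y_m)$ with $y_i=(u_i,v_i)$, the dual function is

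$$
\psi(\mathbf y)=\min_a \overline{u}_a+\frac1m\sum_{i=1}^m\Big(\min_e s_{i,e}(y_i)-\langle q_i,v_i\rangle\Big). \tag{3}
$$

A plan $\pi$ with marginals $p,q_i$ has cost $\langle\pi,s_i(y_i)\rangle+\langle p,u_i\rangle-\langle q_i,v_i\rangle$. Hence $\psi(\mathbf y)\le f^*$ for every $\mathbf y$.

We first describe a method in which each agent replaces its $n^2$ constraints by a *model*. This is an upper semicontinuous concave function on $Z$, which may change at every iteration.

> **Algorithm 1: Distributed Dual Algorithm with Models**
>
> **Input:** number of iterations $N$; $u_i^0=0$, $y_i^0=0$, $p^0=\mathbf 1/n$.
>
> For $k=1,\dots,N$:
>
> 1. Put $\lambda_i^k=\sum_{j<k}u_i^j+u_i^{k-1}+\frac12(u_i^{k-1})^2$. Let $p^k\in\Delta_n$ be proportional to $\exp(-\overline{\lambda^k}/30)$.
> 2. Agent $i$ chooses a model $M_i^k$ and finds a maximizer $z_i^k=(u_i^k,v_i^k)$ over $Z$ of
> $$M_i^k(z)-\langle q_i,v\rangle+\langle p^k+p^{k-1}u_i^{k-1},u\rangle-\tfrac12\langle p^k,u^2\rangle. \tag{4}$$
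> 3. Put $y_i^k=y_i^{k-1}+(z_i^k-y_i^{k-1})/k$.
>
> **Output:** $\mathbf y^N$ and $\hat p^N$, where $\hat p^K=\frac1K\sum_{k=1}^Kp^k$.

**Theorem 1.** *Suppose that $M_i^k(z)\ge-\gamma_i^k$ whenever $z\in Z$ and $s_i(z)\ge0$. Then, for $1\le K\le N$,*

$$
K\big(f(\hat p^K)-\psi(\mathbf y^K)\big)\le 30\ln n+5+\frac1m\sum_{i=1}^m\Big[\sum_{k=1}^K\big(M_i^k(z_i^k)+\gamma_i^k\big)-K\min_e s_{i,e}(y_i^K)\Big]. \tag{5}
$$

*This remains true if agent $i$ replaces each $p^k$ in (4) by some $\tilde p_i^k\in\Delta_n$ with $\|\tilde p_i^k-p^k\|_1\le1/N$.*

The exact model equals $0$ on feasible points and $-\infty$ elsewhere. It gives the rate $O(\ln n/K)$, but every step is then a dense problem. We next construct a model of size $\widetilde O(n)$ that loses only logarithmic factors.

### A. Dual Approach with a Lazy Stochastic Oracle

We describe one agent and omit the index $i$. Let $\rho\ge1$ be the polylogarithmic factor fixed in Appendix A, and set

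$$
\ell=\lceil(c+3)\log_2n\rceil,\qquad \alpha=\frac1{200\rho\ell^2},\qquad N=\Big\lceil\frac{4\ell}{\alpha\varepsilon}\Big\rceil. \tag{6}
$$

The ideal multiplier of constraint $e$ after iteration $k$ is

$$
\pi_e^k=\frac{g(S_e^k)}{n^2},\qquad S_e^k=\alpha k\,s_e(y^k)=\alpha\sum_{j=1}^k s_e(z^j),\qquad
g(t)=\begin{cases}(1+|t|/\ell)^\ell,&t\le0,\\ 1/(1+t),&t\ge0.\end{cases} \tag{7}
$$

Thus $g$ acts like an exponential penalty on violated constraints and like a logarithmic barrier on satisfied ones.

Computing all of $\pi^k$ at every iteration is too expensive. The agent instead stores an outdated copy $w$, together with its row and column sums. To *refresh* $e$ at iteration $k$ is to set $w_e=\pi_e^k$. The stored weights define the seminorm

$$
\|h\|_w=\sum_{e=(a,b)}w_e|h_a-h_b|,\qquad h\in\mathbb R^V .
$$

We compress it in two stages.

First, group the edges into classes $2^{j-1}<w_e\le2^j$. Keep each class partitioned into expanders, called *pieces*, using Lemma 9. For a piece $H$ of class $j$ put $w_H=2^j$, and define

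$$
\operatorname{St}(h)=\sum_H w_H\min_{\mu\in\mathbb R}\sum_{x\in V(H)}\deg_H(x)\,|h_x-\mu| . \tag{8}
$$

The inner minimum is attained at a degree-weighted median $\mu_H(h)$. The corresponding *star graph* has one extra vertex for each piece $H$. This vertex is joined to every $x\in V(H)$ by an edge of capacity $w_H\deg_H(x)$.

Second, replace the star graph by the tree of Lemma 10. Let $\operatorname{Tr}(h)$ be the minimum of $\sum\operatorname{cap}(x,x')|h_x-h_{x'}|$ over all extensions of $h$ from $V$ to the tree, where the sum runs over tree edges. Our model is

$$
M^k(z)=\langle w,s(z)\rangle-8\alpha\operatorname{Tr}(z-y^{k-1}). \tag{9}
$$

The second term absorbs the error caused by outdated weights. It also penalizes the steps that would make many weights outdated.

> **Algorithm 2: Lazy Stochastic Dual Algorithm**
>
> Set $w_e=n^{-2}$ for all $e$ and run Algorithm 1 with the parameters (6). At iteration $k$, each agent does the following.
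>
> 1. Build the tree, use the model (9) to find $z^k$ and $y^k$, and put $h=z^k-y^{k-1}$.
> 2. For every piece $H$ and every $x\in V(H)$, mark all edges of $H$ at $x$ with probability
> $$\min\{1,\ 24\,\ell n^2w_H|h_x-\mu_H(h)|\}.$$
> 3. Mark all $n^2$ edges with probability $\min\{1,\,12\ell^2/(\alpha(k-1))\}$, taken to be $1$ for $k=1$.
> 4. Refresh the marked edges. Update the row sums, the column sums and the pieces.

**Theorem 2.** *With probability at least $1-n^{-c}$, Algorithm 2 uses*

$$
\widetilde O\Big(mn^2+\frac{mn}{\varepsilon}\Big)
$$

*operations in total, and its output satisfies*

$$
f(\hat p^N)-f^*\le f(\hat p^N)-\psi(\mathbf y^N)\le\tfrac34\varepsilon .
$$

If transportation plans are also required, each agent can compute an $\varepsilon$-optimal plan for $\hat p^N$ in $\widetilde O(n^2)$ further operations by [11].

The proof rests on four lemmas. Call iteration $k$ *regular* if, for every agent, the weights and seminorms used in (9) satisfy

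$$
|\ln(w_e/\pi_e^{k-1})|\le\alpha\quad\text{for all }e, \tag{R1}
$$

$$
\|h\|_w\le\operatorname{St}(h)\le\operatorname{Tr}(h)\le\rho\|h\|_w\quad\text{for all }h. \tag{R2}
$$

With the same weights and tree, define

$$
\nu^k=\operatorname{Tr}(z^k-y^{k-1}),\qquad \xi^k=\sum_ew_e|s_e(y^{k-1})|.
$$

The potential is

$$
P^k=\frac1{n^2}\sum_e\phi(S_e^k),\qquad \phi(t)=\int_t^{2N}g(\tau)\,d\tau .
$$

**Lemma 3.** *At a regular iteration, $M^k(z)\ge-8\alpha\rho\,\xi^k$ whenever $s(z)\ge0$, and*

$$
M^k(z^k)\le\frac{P^{k-1}-P^k}{\alpha}-4\alpha\nu^k+4\alpha\xi^k .
$$

**Lemma 4.** *If iterations $1,\dots,K$ are regular, then*

$$
f(\hat p^K)-\psi(\mathbf y^K)\le\frac{3\ell}{\alpha K},\qquad \overline{P^K}\le6\ell,\qquad \sum_{k=1}^K\overline{\nu^k}\le\frac{\ell}{\alpha^2}.
$$

The last inequality is the central one. The sum has up to $\widetilde O(1/\varepsilon)$ terms, yet it is polylogarithmic.

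**Lemma 5.** *With probability at least $1-n^{-c}/2$, both of the following hold.*

*(a) For every $K<N$, if iterations $1,\dots,K$ are regular, then (R1) holds at iteration $K+1$.*

*(b) The agents make $\widetilde O(mn^2)$ refreshes in total before the first irregular iteration, or during the whole run if there is none.*

**Lemma 6.** *Given a tree with $\widetilde O(n)$ vertices and the row and column sums of $w$, an exact maximizer of (4) with the model (9) can be found in $\widetilde O(n)$ operations.*

### B. Computation over a Network and Optimality

**Corollary 7.** *Algorithm 2 can be run in $\widetilde O(\sqrt\chi/\varepsilon)$ communication steps, in each of which an agent sends one vector in $\mathbb R^n$ to its neighbors. With probability at least $1-n^{-c}$, every agent obtains an $\varepsilon$-solution of (1), and the average work per agent, apart from the averaging steps, is $\widetilde O(n^2+n/\varepsilon)$.*

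The output has only $n$ coordinates, so it is not immediate that most of the input must be read. The next statement shows that a constant fraction must be.

**Proposition 8.** *Let $n\ge10$ and $\varepsilon\le1/(2m)$. A randomized algorithm that returns an $\varepsilon$-solution of every instance of (1) with probability at least $2/3$ must read more than $mn\lfloor n/10\rfloor/100$ cost entries in the worst case.*

For a common cost matrix, copying the instance with $m=1$ to all agents gives the lower bound $\Omega(n^2)$ for every $\varepsilon\le1/2$.

## III. Conclusion

A fixed-support Wasserstein barycenter with arbitrary costs can be computed to accuracy $1/n$ in $\widetilde O(mn^2)$ operations, by a method that also runs over a network. The result is theoretical, since the hidden logarithmic factors are large. We do not know whether the term $mn/\varepsilon$ can be reduced, or whether the factor $m$ in the leading term is needed when all agents share one cost matrix.

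## IV. Appendix

### A. Auxiliary results

We use two published results. In both, $c'$ is an arbitrary fixed constant.

A graph $H$ has *conductance at least $\sigma$* if, for every vertex set $U$, at least $\sigma\min\{\operatorname{vol}U,\operatorname{vol}(V(H)\setminus U)\}$ edges leave $U$. Here $\operatorname{vol}$ is the sum of degrees in $H$.

**Lemma 9** (dynamic expander decomposition [18]; see also [11]). *There are $\sigma=1/\operatorname{polylog}(n)$ and a randomized data structure with the following property. Let an initially empty graph on $2n$ vertices undergo $J\le n^{c'}$ adaptively chosen edge insertions and deletions. With probability at least $1-n^{-c'}$, the structure uses $\widetilde O(n+J)$ operations and explicitly maintains a partition of the edges into subgraphs of conductance at least $\sigma$, whose numbers of vertices sum to $\widetilde O(n)$.*

A *demand* is a vector on the vertices with zero sum. It is *routable* if it is the divergence of a flow that respects the undirected edge capacities.

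**Lemma 10** (tree approximation [19], [20]; see also [21]). *There are $\rho_0=\operatorname{polylog}(n)$ and a randomized algorithm with the following property. Let $\Gamma$ be a connected graph with at least $n$ vertices, $\widetilde O(n)$ edges and integer capacities in $[1,n^{c'}]$. With probability at least $1-n^{-c'}$, the algorithm uses $\widetilde O(n)$ operations and returns a capacitated tree whose leaves are the vertices of $\Gamma$, such that:*

- *every demand routable in $\Gamma$ is routable in the tree;*
- *if a demand $d$ on the leaves is routable in the tree, then $d/\rho_0$ is routable in $\Gamma$.*

We take $c'=4c+10$ and $\rho=2\rho_0/\sigma$. Since $n$ is large, the parameters (6) satisfy

$$
N\le n^{c+1},\qquad \ell\ge\max\{4,\ \ln n,\ 1+\ln N,\ \ln(1+2N)\},\qquad 2^\ell\ge2(\ell+1)n^2. \tag{10}
$$

### B. Proof of Theorem 1

Put $r_i^k=p^k+p^{k-1}u_i^{k-1}-p^ku_i^k$. We linearize the smooth part of (4) at its maximizer. For every $z\in Z$ this gives

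$$
M_i^k(z_i^k)-\langle q_i,v_i^k\rangle+\langle r_i^k,u_i^k\rangle\ \ge\ M_i^k(z)-\langle q_i,v\rangle+\langle r_i^k,u\rangle-\frac3N. \tag{11}
$$

The last term allows for the use of $\tilde p_i^k$. This changes $r_i^k$ by at most $3/N$ in the $\ell_1$ norm, while $\|u-u_i^k\|_\infty\le1$.

The vectors $r_i^k$ telescope: $\sum_{k\le K}r_i^k=K\hat p^K-p^Ku_i^K$. Let $z$ attain (2) for $\hat p^K$ and sum (11) over $k$. Since $\langle p^Ku_i^K,u\rangle\le1$,

$$
K\mathcal W_i(\hat p^K)\le4+\sum_{k=1}^K\Big(M_i^k(z_i^k)+\gamma_i^k-\langle q_i,v_i^k\rangle+\langle r_i^k,u_i^k\rangle\Big).
$$

The point $y_i^K$ is the average of $z_i^1,\dots,z_i^K$. By (3), it therefore remains to prove

$$
\sum_{k=1}^K\overline{\langle r^k,u^k\rangle}\le\min_a\sum_{k=1}^K\overline{u^k_a}+30\ln n+1. \tag{12}
$$

Within this proof, redefine $u_i^{K+1}=u_i^K$. For $0\le k\le K$ put

$$
d_i^k=u_i^{k+1}-u_i^k,\qquad D_k=\big\langle p^k,\overline{(d^k)^2}\big\rangle,\qquad L^k=\sum_{j\le k}\overline{u^j}+\tfrac12\overline{(u^{k+1})^2}.
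$$

Shift the index in the middle term of $r_i^k$ and add the nonnegative term $\langle p^K,u_i^Ku_i^{K+1}\rangle$. This yields

$$
\sum_{k=1}^K\overline{\langle r^k,u^k\rangle}\le\sum_{k=1}^K\big\langle p^k,\overline{u^k+u^kd^k}\big\rangle=\sum_{k=1}^K\langle p^k,L^k-L^{k-1}\rangle-\frac12\sum_{k=1}^KD_k. \tag{13}
$$

Let $\eta=1/30$ and $F(L)=-\eta^{-1}\ln\big(\frac1n\sum_ae^{-\eta L_a}\big)$. This function is concave and $\nabla F(\overline{\lambda^k})=p^k$, so

$$
F(L^{k-1})\le F(\overline{\lambda^k})+\langle p^k,L^{k-1}-\overline{\lambda^k}\rangle .
$$

The vector

$$
x^k=L^k-\overline{\lambda^k}=\overline{d^{k-1}}+\tfrac12\overline{(u^{k+1})^2-(u^{k-1})^2}
$$

satisfies $|x^k|\le\overline{2|d^{k-1}|+|d^k|}\le3$ entrywise. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$ and $\ln(1+t)\le t$, we get

$$
F(L^k)\ge F(\overline{\lambda^k})+\langle p^k,x^k\rangle-\eta\langle p^k,(x^k)^2\rangle.
$$

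Subtracting the two inequalities for $F$ gives

$$
\langle p^k,L^k-L^{k-1}\rangle\le F(L^k)-F(L^{k-1})+\eta\langle p^k,(x^k)^2\rangle. \tag{14}
$$

For $k\ge2$ the entries of $\overline{\lambda^k}-\overline{\lambda^{k-1}}$ lie in $[-3/2,5/2]$, and $p^1=p^0$. Hence $p^k\le e^{4\eta}p^{k-1}\le2p^{k-1}$ for all $k\ge1$. Jensen's inequality and $(2s+t)^2\le6s^2+3t^2$ now give

$$
\langle p^k,(x^k)^2\rangle\le12D_{k-1}+3D_k .
$$

Since $D_0\le1$, the last terms of (14) sum to at most $\frac25+\frac12\sum_{k=1}^KD_k$. So the left side of (13) is at most $F(L^K)-F(L^0)+\frac25$. Finally, $F(L^0)\ge0$ and

$$
F(L^K)\le\min_aL_a^K+30\ln n\le\min_a\sum_{k=1}^K\overline{u_a^k}+\tfrac12+30\ln n .
$$

This proves (12). ∎

### C. Proof of Theorem 2

We begin with three properties of $g$. Differentiating (7) gives

$$
|(\ln g)'(t)|\le\min\{1,\ g(t),\ \ell/|t|\}. \tag{15}
$$

On $Z$ all slacks lie in $[-1,2]$. Thus $S_e^k\le2N$ and $\phi(S_e^k)\ge0$. Also $P^0=\ln(1+2N)\le\ell$.

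For $t\le0$ and $x=1+|t|/\ell$ we have $\phi(t)-\phi(0)=\frac{\ell}{\ell+1}(x^{\ell+1}-1)$ and $|t|g(t)=\ell(x^{\ell+1}-x^\ell)$. Therefore

$$
|t|g(t)\le(\ell+1)\phi(t)\ \ \text{for }t\le0,\qquad t\,g(t)\le1\ \ \text{for }t\ge0. \tag{16}
$$

If $t<-\ell$, then $g(t)\ge2^\ell$, and (10) and (16) give $|t|\le\phi(t)/(2n^2)$. Consequently

$$
-\min_eS_e^k\le\ell+P^k/2. \tag{17}
$$

**Proof of Lemma 3.** Write $y=y^{k-1}$, and note that $\|z-y\|_w=\sum_ew_e|s_e(z)-s_e(y)|$. If $s(z)\ge0$, then (R2) gives

$$
\operatorname{Tr}(z-y)\le\rho\big(\langle w,s(z)\rangle+\xi^k\big).
$$

Since $8\alpha\rho\le1$, the first claim follows.

By the mean value theorem, $P^{k-1}-P^k=\alpha\langle\tilde\pi,s(z^k)\rangle$, where $n^2\tilde\pi_e$ is a value of $g$ at a point between $S_e^{k-1}$ and $S_e^k$. These two points differ by at most $2\alpha$. By (15) and (R1), $|\ln(\tilde\pi_e/w_e)|\le3\alpha$, and so $|\tilde\pi_e-w_e|\le4\alpha w_e$. Hence

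$$
\langle w,s(z^k)\rangle\le\frac{P^{k-1}-P^k}\alpha+4\alpha\sum_ew_e|s_e(z^k)|\le\frac{P^{k-1}-P^k}\alpha+4\alpha(\nu^k+\xi^k),
$$

where the last step uses (R2). Subtracting $8\alpha\nu^k$ proves the second claim. ∎

**Proof of Lemma 4.** We use induction on $K$, so we may assume $\overline{P^k}\le6\ell$ for $0\le k<K$. Insert Lemma 3 and (17) into (5), with $\gamma^k=8\alpha\rho\xi^k$ and $Ks_e(y^K)=S_e^K/\alpha$. After rearranging,

$$
K\big(f(\hat p^K)-\psi(\mathbf y^K)\big)+\frac{\overline{P^K}}{2\alpha}+4\alpha\sum_{k=1}^K\overline{\nu^k}\ \le\ \frac{2\ell}\alpha+30\ln n+5+12\rho\alpha\sum_{k=1}^K\overline{\xi^k}. \tag{18}
$$

We have $\xi^1\le1$. For $k\ge2$, (R1) and (16) give

$$
\alpha\xi^k\le\frac2{k-1}\sum_e\pi_e^{k-1}|S_e^{k-1}|\le\frac{2\big(1+(\ell+1)P^{k-1}\big)}{k-1}.
$$

By the induction hypothesis and (10),

$$
\alpha\sum_{k=1}^K\overline{\xi^k}\le1+2\ell\big(1+6\ell(\ell+1)\big)\le16\ell^3 .
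$$

Also $30\ln n+5\le8\ell^3$. The right side of (18) is therefore at most $2\ell/\alpha+200\rho\ell^3=3\ell/\alpha$. All three terms on the left are nonnegative, the first by weak duality. Each is thus at most $3\ell/\alpha$, which proves the three claims. ∎

**Proof of Lemma 5.** Consider a regular iteration $k\ge2$ and an edge $e=(a,b)$ in a piece $H$. Put $\delta_e^k=|\ln\pi_e^k-\ln\pi_e^{k-1}|$.

We pass from $S_e^{k-1}$ to $S_e^k$ through the point $S'=\alpha(k-1)s_e(y^k)$. The first move has length at most $\alpha|h_a-h_b|\le2\alpha$. Along it, $g\le e^{3\alpha}n^2w_e\le2n^2w_H$. The second move multiplies $S'$ by $k/(k-1)$. We apply the second bound in (15) to the first move and the third bound to the second:

$$
\delta_e^k\le2\alpha n^2w_H|h_a-\mu_H(h)|+2\alpha n^2w_H|h_b-\mu_H(h)|+\frac\ell{k-1}.
$$

Let $\beta=4\ell/\alpha$. Three coins can mark $e$. Their probabilities are $3\beta$ times the three terms above, capped at $1$. So, conditionally on everything before the coins of iteration $k$, the edge is refreshed with probability at least $\min\{1,\beta\delta_e^k\}$. This also holds for $k=1$, when every edge is refreshed.

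*(a)* Fix an agent, an edge $e$ and an index $j\ge0$. For $K>j$ let $Y_K=\exp\big(\beta\sum_{k=j+1}^K\delta_e^k\big)$ if iterations $1,\dots,K$ are regular and $e$ is not refreshed in iterations $j+1,\dots,K$. Otherwise let $Y_K=0$. Since $(1-\min\{1,x\})e^x\le1$ for $x\ge0$, successive conditioning gives $\mathbb EY_K\le1$.

Suppose that iterations $1,\dots,K$ are regular and (R1) fails for $e$ at iteration $K+1$. Let $j$ be the time of the last refresh of $e$. Then $\sum_{k=j+1}^K\delta_e^k>\alpha$, so $Y_K>e^{4\ell}$. By Markov's inequality and a union bound, (a) fails with probability at most $mn^2N^2e^{-4\ell}\le n^{-c}/4$.

*(b)* At a regular iteration $k\ge2$, the conditional expected number of marks made by one agent is at most

$$
24\ell n^2\operatorname{St}(h)+\frac{12\ell^2n^2}{\alpha(k-1)}\le24\ell n^2\nu^k+\frac{12\ell^2n^2}{\alpha(k-1)}.
$$

Sum over the agents and over the iterations before the first irregular one. By Lemma 4, the result is always at most

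$$
B=mn^2\Big(1+\frac{24\ell^2}{\alpha^2}+\frac{12\ell^3}\alpha\Big)=\widetilde O(mn^2).
$$

Reveal these coins one at a time. Coin $t$ makes $X_t\in[0,n^2]$ marks; let $b_t$ be its conditional mean. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_t(X_t-2b_t)/n^2\big)\le1$. Hence $\sum_tX_t\le2B+\ell n^2$, except with probability $e^{-\ell}\le n^{-c}/4$. ∎

**Proof of Lemma 6.** We use the dynamic program of [22]. In the variable $h=z-y^{k-1}$, extended to the tree, the task is to minimize

$$
\sum_{x\in V}\theta_x(h_x)+\sum_{x\ne\text{root}}\kappa_x|h_x-h_{\operatorname{parent}(x)}|.
$$

Here the root is an inner vertex and $\kappa_x$ is $8\alpha$ times the edge capacity. Each $\theta_x$ is a convex polynomial of degree at most two, restricted to an interval. Its coefficients are found in $O(1)$ operations from the stored sums.

Let $A_x(t)$ be the optimal cost of the subtree of $x$ given $h_x=t$, and put

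$$
B_x(t)=\min_{t'}\{A_x(t')+\kappa_x|t-t'|\}.
$$

At a leaf, $A_x$ is $\theta_x$ or zero. At an inner vertex, it is the sum of $B_{x'}$ over the children $x'$. The derivative of $B_x$ is that of $A_x$ clipped to $[-\kappa_x,\kappa_x]$, where the derivative of $\theta_x$ is taken to be $-\infty$ to the left of its interval and $+\infty$ to the right. An optimal $t'$ is the projection of $t$ onto the interval between the two clipping points.

These derivatives are nondecreasing and piecewise affine, possibly with jumps. For each, store its two outer pieces and a search tree of its breakpoints, with the changes of slope and intercept. Clipping deletes breakpoints from the two ends and creates at most two. To add the children, insert all breakpoints into the structure of the child with the largest subtree.

Every breakpoint is moved $O(\ln n)$ times and deleted at most once, so the upward pass costs $\widetilde O(n)$. We then minimize at the root and recover the other values by projection. ∎

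**Completion of the proof.** We first check that (R2) holds whenever the algorithms of Lemmas 9 and 10 succeed.

The triangle inequality and $w_e\le w_H$ give $\|h\|_w\le\operatorname{St}(h)$. In a piece $H$, the set $\{h>t\}$ has at most half of the volume for $t>\mu_H(h)$, and so does $\{h<t\}$ for $t<\mu_H(h)$. Integrating the conductance bound over $t$ gives

$$
\sum_{(a,b)\in H}|h_a-h_b|\ge\sigma\sum_x\deg_H(x)|h_x-\mu_H(h)| .
$$

Since $w_H\le2w_e$ on $H$, it follows that $\operatorname{St}(h)\le(2/\sigma)\|h\|_w$.

By linear programming duality, $\operatorname{St}(h)$ is the maximum of $\langle d,h\rangle$ over demands supported on $V$ that are routable in the star graph. The same holds for $\operatorname{Tr}(h)$ and the tree. Lemma 10 then gives $\operatorname{St}\le\operatorname{Tr}\le\rho_0\operatorname{St}$, which proves (R2).

Next we check the hypotheses of those lemmas. Suppose that iterations $1,\dots,K$ are regular, where $K\ge0$. Every weight stored so far equals $\pi_e^j$ for some $j\le K$, and Lemma 4 gives $P_i^j\le6m\ell$. By (16), and because $g(t)\le3$ for $t\ge-1$,

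$$
\frac1{n^2(1+2N)}\le w_e\le3+6m\ell(\ell+1).
$$

Each agent therefore uses $O(\ln n)$ classes, each of which receives $O(n^2N)$ updates. The star graph is connected and has $\widetilde O(n)$ edges. After division by the smallest $w_H$, its capacities are integers in $[1,n^{c'}]$.

There are $O(m\ln n)$ dynamic structures and at most $mN$ tree constructions. With probability at least $1-n^{-c}/2$, all of them succeed up to and including the first irregular iteration, or throughout if there is none. On this event and that of Lemma 5, induction on $k$ shows that every iteration is regular. Lemma 4 and (6) then bound the duality gap by $3\varepsilon/4$.

It remains to count operations. In one iteration, an agent spends $\widetilde O(n)$ operations on $\lambda_i^k$, the tree, the step (4), the medians and the coins. Forming $p^k$ costs $O(mn)$. Over $N$ iterations this is $\widetilde O(mn/\varepsilon)$. A refresh evaluates (7) once, changes two stored sums, and makes at most one deletion and one insertion in Lemma 9. By Lemma 5(b), the initialization and all refreshes cost $\widetilde O(mn^2)$. ∎

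### D. Proof of Corollary 7

The entries of $\lambda_i^k$ lie in $[0,N+1]$. Chebyshev averaging with $t$ communication steps preserves the mean and multiplies the Euclidean deviation from it by at most $2\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^t$; see [23]. So $O(\sqrt\chi\ln(mN))$ steps give every agent $\overline{\lambda^k}$ with entrywise error at most $1/N$.

The resulting vector $\tilde p_i^k$ is entrywise within a factor $e^{1/(15N)}$ of $p^k$. Hence $\|\tilde p_i^k-p^k\|_1\le1/N$. Theorem 1 allows this error, so the proof of Theorem 2 is unchanged.

Agent $i$ outputs $\frac1N\sum_{k=1}^N\tilde p_i^k$. By (2), $f$ is $1$-Lipschitz in the $\ell_1$ norm, so the error of this output is at most $3\varepsilon/4+1/N\le\varepsilon$. ∎

### E. Proof of Proposition 8

Let $n'=\lfloor n/10\rfloor$, and let every $q_i$ be uniform on the first $n'$ columns. For each $b\le n'$, choose an agent $i_b$ and a row $a_b$ independently and uniformly. Set $[C_{i_b}]_{a_bb}=0$, and set all other costs to $1$.

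The plan that sends column $b$ to row $a_b$ shows that $f^*\le1-1/m$. A plan with row marginal $p$ puts mass at most $\min\{p_{a_b},1/n'\}$ on the entry $(a_b,b)$. Hence

$$
f(p)-f^*\ge\frac{1-G(p)}m,\qquad G(p)=\sum_{b\le n'}\min\{p_{a_b},1/n'\},
$$

and an $\varepsilon$-solution must have $G(p)\ge1/2$.

Consider a deterministic algorithm that reads at most $mnn'/100$ entries. Each index $b$ has $mn$ possible positions for its zero. We split the indices into three groups.

1. At most $n'/10$ indices have more than $mn/10$ positions read. They contribute at most $1/10$ to $G$.
2. For each $b$, the zero is found within the first $mn/10$ reads with probability at most $1/10$. Such indices contribute at most $1/10$ to $\mathbb EG$.
3. For every other $b$, conditionally on all answers, the zero is uniform over at least $9mn/10$ unread positions. The conditional mean of $p_{a_b}$ is then at most $10/(9n)$. These indices contribute at most $1/9$ to $\mathbb EG$.

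Thus $\mathbb EG<1/3$, and by Markov's inequality the algorithm succeeds with probability less than $2/3$. Averaging over the random choices of a randomized algorithm completes the proof. ∎
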